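# LOOKAHEAD IS GREEDY: EXACT IMPLICIT BIAS AND SAMPLE-COMPLEXITY SEPARATIONS FOR DIAGONAL LINEAR NETWORKS WITH SMALL INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability analyses describe the interpolation weight $\alpha$ of Lookahead as a brake: a smaller $\alpha$ slows both fitting and overfitting. A smaller learning rate does the same, so these analyses do not show whether Lookahead changes what is learned. We answer this question for two-layer diagonal linear networks with squared loss, in the limit of vanishing initialization and small inner steps. The inner optimizer may be gradient descent, stochastic gradient descent (SGD), or unnormalized sharpness-aware minimization (SAM) with a small radius.

For every dataset that can be interpolated, the slow weights follow an explicit finite feature-selection procedure. For $\alpha=1$ it returns a minimum $\ell_1$-norm interpolator. For small $\alpha$ and long inner loops it is orthogonal matching pursuit, whenever the latter has no ties or sign changes. For no $\alpha<1$ is it described by a fixed regularizer.

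On an explicit correlated Gaussian design in dimension $d$, Lookahead with $\alpha=0.1$ reaches vanishing test error from $O(\log^4 d)$ samples. Without Lookahead, SGD and SAM from small initialization keep a constant relative error with $d/10$ samples, under every schedule below an explicit stability threshold. On isotropic Gaussian data, Lookahead with growing inner loops recovers geometrically decaying $s$-sparse vectors from $O(s+\log d)$ samples, whereas $\ell_1$ minimization needs $\Omega(s\log d)$ for $s\le\sqrt d$.

## 1 INTRODUCTION

An over-parameterized model has many parameter settings with zero training loss, and its test error depends on which one the optimizer selects. Lookahead (Zhang et al., 2019) is a popular way to modify an optimizer. It runs $k$ inner steps from the slow weights $\mathbf w$ to a point $\mathbf v$, and then sets

$$\mathbf w\leftarrow(1-\alpha)\mathbf w+\alpha\mathbf v .$$

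With SAM (Foret et al., 2021) in the inner loop, the method is called Sharpness-Aware Lookahead, or SALA (Tan et al., 2024; Yu et al., 2024).

The generalization theory of these methods rests on algorithmic stability. Our starting point is the non-convex analysis of Anonymous (2027), whose generalization bound grows like $T^\alpha$ after $T$ outer steps while its optimization bound improves with $\alpha$. Multiplying a $1/t$ learning rate by $\alpha$ changes these exponents in the same way. This leaves the main question open.

*Does Lookahead only change the speed of training, or does it select a different model?*

A clue appears in the proof of that bound. If an inner loop multiplies a quantity by $e^x$, then the outer step multiplies it by $e^{\varphi(x)}$, where

$$\varphi(x)=\log(1-\alpha+\alpha e^x).\tag{1}$$

The stability argument bounds $\varphi(x)$ by $\alpha x+x^2/8$, and the linear term produces $T^\alpha$. We study the convexity of $\varphi$. Small weights in a network grow multiplicatively, at rates set by their correlations with the residual. Lookahead keeps most of a large logarithmic gain and only an $\alpha$ fraction of a small one. It therefore favors the feature that is most useful now over a feature that has been slightly useful for a long time.

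We make this precise for diagonal linear networks with vanishing initialization and small inner steps. The contributions are as follows.

- We identify the limiting trajectory of Lookahead for every $\alpha$ and every dataset that can be interpolated (Theorem 3.2). The limit includes $\ell_1$ minimization and, under a no-tie and sign condition, orthogonal matching pursuit (Corollary 3.4). To our knowledge, this is the first exact description of the interpolator selected by Lookahead in a non-convex model.
- We prove an exponential separation in sample complexity on a constructed Gaussian design (Theorem 4.1). Lookahead uses $\alpha=0.1$. The lower bound covers SGD and SAM with arbitrary batches, stopping times and schedules below a stability threshold, as well as all $\ell_p$ regularizers with $p\ge1$.
- On isotropic Gaussian data, we show that Lookahead with growing inner loops passes the $s\log d$ barrier of $\ell_1$ minimization for sparse vectors with rapidly decaying entries (Theorem 4.3).

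### 1.1 Related Works

**Lookahead Optimizer.** Zhou et al. (2021), Li & Lei (2025), Tan et al. (2024) and Anonymous (2027) give stability-based upper bounds, which do not identify the learned model. Pushkin & Barba (2021) derive a local correction to the loss by backward error analysis. Agarwala (2026) shows that an outer learning rate above one can improve the convergence rate in linear regression. We study $\alpha\le1$ and the choice among solutions with zero training loss.

**Implicit Bias of Diagonal Networks.** Gradient flow from vanishing initialization selects a minimum $\ell_1$-norm interpolator (Woodworth et al., 2020). Finite steps and SAM change the effective initialization scale (Even et al., 2023; Andriushchenko & Flammarion, 2022). The closest results to ours are those of Berthier (2023) and Pesme & Flammarion (2023), who describe the saddle-to-saddle path of gradient flow. Their procedure is closely related to the inverse scale space method (Burger et al., 2013), and is the case $\alpha=1$ of ours. Greedy descriptions of training also appear in Gissin et al. (2020), Li et al. (2021) and Kunin et al. (2025). Our potential function is the relative entropy used for multiplicative updates (Kivinen & Warmuth, 1997; Amid & Warmuth, 2020).

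**Sparse Recovery.** Orthogonal matching pursuit (OMP) is due to Pati et al. (1993). Its advantage on decaying signals is known (Davenport & Wakin, 2010), as is the sample threshold of $\ell_1$ minimization (Donoho & Tanner, 2009). Kelner et al. (2021) prove failures of the Lasso on ill-conditioned Gaussian designs. Our correlated design is in the spirit of Kahan's (1966) example for greedy pivoting.

## 2 PRELIMINARIES

This section fixes the model, the algorithm and the limit in which we study them.

### 2.1 Diagonal Linear Networks

Let $S=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$, with design matrix $X$ and label vector $\mathbf y$. Put $A=[X,-X]$. Its rows are denoted by $a_i$, and its $2d$ columns are called *atoms*. For $\mathbf w\in\mathbb R^{2d}$, define

$$\theta=\mathbf w\odot\mathbf w,\qquad \beta_j(\mathbf w)=\theta_j-\theta_{d+j},\qquad f_i(\mathbf w)=\tfrac14\big(y_i-\langle a_i,\theta\rangle\big)^2 .$$

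The network predicts $\langle\beta(\mathbf w),x\rangle$. Its test error is $\mathcal R(\beta)=\mathbb E(y-\langle\beta,x\rangle)^2$. The residual and the vector of correlations are

$$r(\theta)=\mathbf y-A\theta,\qquad g(\theta)=\tfrac1nA^\top r(\theta).$$

We write $\|r\|_n^2=\frac1n\sum_i r_i^2$ and $R=\max_{i,j}|X_{ij}|$. Scalar functions act coordinatewise. The letter $C$ denotes absolute constants.

**Assumption 2.1.** *The system $X\beta=\mathbf y$ has a solution. We denote the least $\ell_1$ norm of a solution by $\Theta$.*

For a set $Z$ of atoms, let

$$\mathcal S_Z=\arg\min\{\|\mathbf y-Au\|_n:\ u\ge0,\ \operatorname{supp}u\subseteq Z\}.$$

All $u\in\mathcal S_Z$ have the same residual $r^Z$ and the same correlations $g^Z$. The optimality conditions are

$$g^Z_j\le0\ \text{ for }j\in Z,\qquad g_j^Z=0\ \text{ whenever }u_j>0.\tag{2}$$

### 2.2 Sharpness-Aware Lookahead Algorithm

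We use the unnormalized ascent step, as in Andriushchenko & Flammarion (2022). Setting $\rho=0$ gives Lookahead with SGD, and setting $\alpha=1$ removes Lookahead. The average loss on a batch $I$ is $f_I$. The batch size is any fixed number between $1$ and $n$.

**Algorithm 1** Sharpness-Aware Lookahead

```
w_0 = (ε, ..., ε)
for N = 1, 2, ... do
    v_{1,N} = w_{N-1}
    for l = 1, ..., k_N do
        Draw a batch I uniformly, independently of the past.
        v̂ = v_{l,N} + ρ ∇f_I(v_{l,N})
        v_{l+1,N} = v_{l,N} − η ∇f_I(v̂)
    end for
    w_N = (1 − α) w_{N-1} + α v_{k_N+1,N}
end for
```

**Assumption 2.2.** *The dataset, $\alpha\in(0,1]$, and a step function $\tau:[0,\infty)\to(0,\infty)$ with finitely many pieces are fixed. With $L=\log(1/\varepsilon)$, we let $\varepsilon\to0$ and choose $\eta>0$ and $\rho\ge0$ so that*

$$\eta+\rho=o(L^{-5}),\qquad k_N=\lceil\tau(N/L)/\eta\rceil .$$

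Thus $\tau$ is the total step size $\eta k$ of one inner loop. A constant $\tau$ corresponds to constant hyperparameters.

## 3 MAIN RESULTS

This section describes the limit of Algorithm 1. All proofs are in the appendix.

### 3.1 The Limiting Trajectory

Each atom has a *depth* $h_j$, meaning that its weight is about $\varepsilon^{h_j}$. Only atoms at depth zero contribute to the prediction.

**Definition 3.1** ($\varphi$-pursuit). *Start with $t_0=0$ and $h(0)=\mathbf 1$. At time $t_m$, let $Z_m=\{j:h_j(t_m)=0\}$ and continue by*

$$h(t)=h(t_m)-\int_{t_m}^t\varphi\big(\tau(t')\,g^{Z_m}\big)\,dt'.\tag{3}$$

*Let $t_{m+1}$ be the first time at which an atom outside $Z_m$ reaches depth zero. If $r^{Z_m}=0$, set $M=m$ and $t_{M+1}=\infty$. The output is $\mathcal S_{Z_M}$.*

Lemma A.1 shows that the procedure ends after finitely many stages.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the following limits hold in probability over the batches.*

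*(a) For every $H<\infty$,*
$$\max_{N\le HL}\Big\|\frac{\log(1/\mathbf w_N)}{L}-h(N/L)\Big\|_\infty\to0 .$$

*(b) If $\mathcal S_{Z_m}$ is a single point $u_m$, then for every $\delta>0$,*
$$\sup\big\{\|\mathbf w_N\odot\mathbf w_N-u_m\|_2:\ t_m+\delta\le N/L\le t_{m+1}-\delta\big\}\to0 .$$
*For $m=M$, the supremum runs over all $N\ge(t_M+\delta)L$.*

**Remark 3.3.** *Part (a) needs no incoherence or general-position assumption, and it allows ties and atoms that leave the model. The uniqueness in part (b) holds whenever the atoms in $Z_m$ are linearly independent. For $\alpha=1$, the usual analysis relies on a mirror-descent structure, which interpolation destroys. What survives is the relative entropy to a fixed comparator. It is convex in $\mathbf w$, so a decrease in the inner loop passes to the slow weights.*

### 3.2 Byproduct: From Basis Pursuit to Matching Pursuit

OMP repeatedly selects the atom with the largest correlation and refits least squares on all selected atoms. Call an OMP run *regular* if every maximizer is unique and every refit gives positive coefficients to all selected atoms. Suppose a regular run reaches zero residual in $s$ steps, and let $G_m$ be the largest correlation at step $m$. Then there is $\gamma\in(0,1)$ such that, at every step $m$, all other correlations are at most $\gamma G_m$.

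**Corollary 3.4.** *Suppose Assumption 2.1 holds.*

*(a) If $\alpha=1$, then for every schedule $\tau$, every output of $\varphi$-pursuit is a minimum $\ell_1$-norm interpolator.*

*(b) Suppose the OMP run is regular, $\tau$ is constant, and*
$$\tau\ge\frac{\log(3s)}{(1-\gamma)\min_mG_m},\qquad \alpha\le e^{-\tau\max_mG_m}.$$
*Then $\varphi$-pursuit visits exactly the OMP iterates.*

*(c) For every $\alpha\in(0,1)$ and constant $\tau>0$, there are two datasets with the same set of interpolators on which $\varphi$-pursuit returns different predictors.*

**Remark 3.5.** *Part (a) recovers the known bias of gradient flow. By part (c), no fixed penalty on $\beta$, convex or not, singles out the Lookahead solution among the interpolators. This includes the default value $\alpha=1/2$.*

## 4 IMPACT OF LOOKAHEAD

This section translates the change of bias into sample complexity. Table 1 summarizes the results.

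Table 1: Sample complexity for diagonal networks, under the conditions of Theorems 4.1 and 4.3. The last column assumes $s\le\sqrt d$.

| Method | Limit | Design (4), constant relative error | Isotropic design, exact recovery of $\beta_j^*=2^{-j}$, $j\le s$ |
|---|---|---|---|
| SGD or SAM | minimum $\ell_1$ norm | $\Omega(d)$ | $\Omega(s\log d)$ |
| With Lookahead | $\varphi$-pursuit | $O(\log^4d)$ | $O(s+\log d)$ |

### 4.1 An Exponential Separation

Let $s=\lceil12\log d\rceil$, and let $z_1,\dots,z_d$ be independent standard Gaussians. Put $\zeta_i=z_i$ for $1\le i<s$, $\zeta_s=z_s/\sqrt s$, and $\zeta_i=0$ for $i\le0$. Define the coordinates of one example by

$$x_j=\begin{cases}\zeta_j-\frac43\zeta_{j-1}+\frac13\zeta_{j-5},&j\le s,\\ z_j,&j>s,\end{cases}\qquad y=\sum_{i<s}z_i+\sqrt s\,z_s .\tag{4}$$

The first $s$ features are an invertible triangular transformation of $z_1,\dots,z_s$. Hence $y=\langle\beta^*,x\rangle$ for an $s$-sparse vector $\beta^*$, and $\mathcal R(0)=2s-1$.

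**Theorem 4.1.** *There are absolute constants $C,\kappa_0>0$ such that each statement below holds with probability $1-o(1)$, as $d\to\infty$, over $n$ independent samples from (4).*

*(a) Suppose $n\ge C\log^4d$. Under Assumption 2.2 with $\alpha=0.1$ and $\tau\equiv3$,*
$$\sup_{N\ge2sL}\mathcal R(\beta(\mathbf w_N))\to0\quad\text{in probability as }\varepsilon\to0 .$$

*(b) Suppose $n\le d/10$. Run Algorithm 1 with $\alpha=1$ and any $\varepsilon\le1/d$. The batch, $\eta$ and $\rho$ may be chosen adaptively at each step, subject to*
$$(\eta+\rho)\,R^2\,(\Theta+\|\mathbf v\|_2^2)\le\kappa_0\tag{5}$$
*at the current iterate $\mathbf v$. Then every iterate has test error at least $\mathcal R(0)/3$. The same holds for minimum $\ell_p$-norm interpolation and for $\ell_p$-penalized least squares, for every $p\ge1$ and every positive penalty.*

**Remark 4.2.** *Condition (5) is the usual type of stability condition for these networks; compare Even et al. (2023). The steps in part (a) satisfy it for small $\varepsilon$. Part (b) allows early stopping and arbitrary decay or warm-up within this range. The gain in part (a) therefore cannot be reproduced by slowing training down.*

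### 4.2 Isotropic Gaussian Data

For a nonzero vector $\beta^*$, define

$$s_{\rm eff}=\max_{\emptyset\ne U\subseteq\operatorname{supp}\beta^*}\frac{\|\beta_U^*\|_2^2}{\|\beta^*_U\|_\infty^2}.$$

If the nonzero entries are $2^{-1},\dots,2^{-s}$, then $s_{\rm eff}\le4/3$.

**Theorem 4.3.** *Let $x\sim\mathcal N(0,I_d)$ and $y=\langle\beta^*,x\rangle$, where $\beta^*$ has $s\ge1$ nonzero entries.*

*(a) Choose $b\ge\|\beta^*\|_2$ and an integer $J$ with $b2^{-J}\le\frac12\min_{\beta_j^*\ne0}|\beta^*_j|$. Set $\alpha=(6sJ)^{-2}$. On the $i$-th time interval of length $5s$, for $i=1,\dots,J$, set $\tau=2^i\log(1/\alpha)/b$, and keep the last value afterwards. If $n\ge Cs_{\rm eff}(s+\log d)$, then with probability $1-O(1/d)$ over the sample, under Assumption 2.2,*
$$\sup_{N\ge6sJL}\|\beta(\mathbf w_N)-\beta^*\|_2\to0\quad\text{in probability as }\varepsilon\to0.$$

*(b) If $s\le\sqrt d$ and $n\le s\log d/100$, then with probability $1-o(1)$ as $d\to\infty$, the pursuit with $\alpha=1$ does not return $\beta^*$ for any schedule $\tau$.*

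**Remark 4.4.** *Part (b) is the classical lower bound for $\ell_1$ minimization, and we include a short proof. For geometric decay and $s\ge\log d$, part (a) needs $O(s)$ samples. This order is necessary even when the support is known.*

## 5 CONCLUSION

On diagonal linear networks with vanishing initialization, Lookahead changes the selected interpolator through the convexity of $\log(1-\alpha+\alpha e^x)$. The resulting greedy bias can reduce sample complexity exponentially relative to stable SGD and SAM.

The guarantees for Lookahead are limits as $\varepsilon\to0$, and we give no rate in $\varepsilon$. The SAM radius is small enough to disappear from the limit, and the lower bound does not cover steps above (5). We also do not claim that greedy selection helps on every distribution. Extending the description to matrix factorization and nonlinear networks remains open.

## A PROOFS OF THE MAIN RESULTS

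### A.1 Lemmas and Definitions

We use two standard results.

- The singular values of an $m\times m'$ standard Gaussian matrix, $m\ge m'$, lie within $\sqrt{m'}+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- The distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining constraints (Hoffman, 1952).

The function $\varphi$ is strictly increasing, convex and $1$-Lipschitz, with $\varphi(0)=0$. It is strictly convex for $\alpha<1$. Write $\bar\jmath$ for the atom opposite to $j$.

**Lemma A.1.** *Under Assumption 2.1, $\|r^{Z_m}\|_n$ strictly decreases and $\varphi$-pursuit terminates. Moreover, $h\ge0$ and $h_j+h_{\bar\jmath}$ is nonincreasing, so $h\le2$. No $Z_m$ contains two opposite atoms.*

*Proof.* By (2), depths in $Z_m$ do not decrease during stage $m$. Hence $h\ge0$.

Let $u\in\mathcal S_{Z_m}$ and $Au^\circ=\mathbf y$. Then $\langle g^{Z_m},u^\circ-u\rangle=\|r^{Z_m}\|_n^2$. If the residual is nonzero, then $g^{Z_m}\neq0$, so by sign symmetry some atom has positive correlation. This atom lies outside $Z_m$, and thus $t_{m+1}<\infty$.

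The set $Z_{m+1}$ contains $\operatorname{supp}u$ by (2), and it contains a new atom with positive correlation. The residual norm therefore strictly decreases, and no set repeats.

Convexity gives $\varphi(x)+\varphi(-x)\ge0$, which proves the claim about $h_j+h_{\bar\jmath}$. Finally, the opposite of an entering atom has negative correlation during that stage, so it ends the stage at positive depth. The last claim follows by induction. □

For $u\ge0$ and $\mathbf w>0$, define, with $0\log0=0$,

$$V_u(\mathbf w)=\sum_j\Big(w_j^2-u_j+u_j\log\frac{u_j}{w_j^2}\Big).$$

This function is nonnegative and **convex in $\mathbf w$**. It tends to zero exactly when $\theta\to u$. Each summand is at least $\theta_j/2-u_j\log2$, so

$$\|\theta\|_1\le2V_u(\mathbf w)+2\|u\|_1.\tag{6}$$

For a batch $I$, let $\|r\|_I^2$ and $g_I$ be the batch averages of $r_i^2$ and $r_ia_i$. Then $\nabla f_I(\mathbf v)=-g_I\odot\mathbf v$.

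**Lemma A.2.** *Let $\mathbf v>0$ and $\theta=\mathbf v\odot\mathbf v$, and let $u^\circ\ge0$ satisfy $Au^\circ=\mathbf y$. Suppose that*
$$\kappa:=(\eta+\rho)R^2(\|u^\circ\|_1+\|\theta\|_1)\le\kappa_0$$
*for a sufficiently small absolute constant $\kappa_0$. One inner step gives $\mathbf v'=\mathbf v\odot\exp(\eta\hat g+e)$, where $\hat g$ lies in the row space of $A$ and*

$$\|\hat g-g_I\|_\infty\le3\kappa R\|r\|_I,\qquad\|e\|_\infty\le C\eta(\eta+\rho)R^2\|r\|_I^2.\tag{7}$$

*For every $u\ge0$,*

$$V_u(\mathbf v')-V_u(\mathbf v)\le2\eta\langle\hat g,\theta-u\rangle+C\eta(\eta+\rho)R^2\|r\|_I^2(\|\theta\|_1+\|u\|_1).\tag{8}$$

*In particular,*

$$V_{u^\circ}(\mathbf v')\le V_{u^\circ}(\mathbf v)-\eta\|r\|_I^2.\tag{9}$$

*Proof.* Since $r_i=\langle a_i,u^\circ-\theta\rangle$, we have $(\eta+\rho)R\|r\|_I\le\kappa$. Also $\|g_I\|_\infty\le R\|r\|_I$.

The ascent point is $\hat{\mathbf v}=\mathbf v\odot(1-\rho g_I)$. Its residuals satisfy

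$$|\hat r_i-r_i|\le3\rho R^2\|\theta\|_1\|r\|_I\le3\kappa\|r\|_I .$$

Let $\hat g$ be the batch average of $\hat r_ia_i$. Then

$$\mathbf v'=\mathbf v\odot(1+\eta\hat g-\eta\rho\,\hat g\odot g_I).$$

Expanding the logarithm to second order gives (7).

With $\xi=\eta\hat g+e$, the change in $V_u$ is $\sum_j\theta_j(e^{2\xi_j}-1)-2\langle u,\xi\rangle$. Since $\|\xi\|_\infty\le C\eta R\|r\|_I\le C\kappa$, a second-order expansion gives (8).

For $u=u^\circ$, the first term in (8) is $-2\eta$ times the batch average of $\hat r_ir_i$. It is at most $-2\eta(1-3\kappa)\|r\|_I^2$. The second term is at most $C\kappa\eta\|r\|_I^2$. This proves (9). □

### A.2 Proof of Theorem 3.2

*Proof.* Implicit constants in this proof may depend on the dataset, $\alpha$, $\tau$ and $H$. We write $o_P(1)$ for a quantity tending to zero in probability. We may assume $H>t_M+1$. Let $\theta_{l,N}=\mathbf v_{l,N}\odot\mathbf v_{l,N}$ and $h^\varepsilon_N=\log(1/\mathbf w_N)/L$.

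**Step 1: deterministic bounds.** Fix an interpolator $u^\circ\ge0$. Then $V_{u^\circ}(\mathbf w_0)=O(L)$. As long as the potential is at most this initial value, (6) gives $\|\theta\|_1=O(L)$, and hence $\kappa=o(1)$. Inner steps decrease the potential by (9). By convexity, $V_{u^\circ}(\mathbf w_N)\le V_{u^\circ}(\mathbf w_{N-1})$ as well.

By induction, all slow and fast iterates are positive and satisfy

$$\|\theta\|_1=O(L),\qquad\|r\|_\infty=O(L).$$

Within one inner loop, (9) also gives $\sum\eta\|r\|_I^2=O(L)$. Since $\eta k_N=O(1)$, Cauchy–Schwarz and (7) imply

$$\|\log(\mathbf v_{l,N}/\mathbf w_{N-1})\|_\infty=O(\sqrt L).\tag{10}$$

The same bound holds for a slow step, because

$$\log(\mathbf w_N/\mathbf w_{N-1})=\varphi\big(\log(\mathbf v_{k_N+1,N}/\mathbf w_{N-1})\big).\tag{11}$$

**Step 2: sampling and discretization errors.** Fix $u\ge0$. The first $HL$ loops contain $O(L/\eta)$ steps. In each step,

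- the logarithmic increment is $\eta g_I+O(\eta(\eta+\rho)L^2)$;
- the change in $V_u$ is at most $2\eta\langle g_I,\theta-u\rangle+O(\eta(\eta+\rho)L^3)$.

The martingales $\sum\eta(g_I-g)$ and $\sum\eta\langle g_I-g,\theta-u\rangle$ have total variances $O(\eta L^3)$ and $O(\eta L^5)$. By Doob's inequality, both are uniformly $o_P(1)$. Therefore, uniformly over $N\le HL$ and $l$,

$$\log(\mathbf v_{l+1,N}/\mathbf w_{N-1})=\eta\sum_{l'\le l}g(\theta_{l',N})+o_P(1).\tag{12}$$

Convexity of $V_u$ shows that the change in a slow step is at most $\alpha$ times the change over its inner loop. Summing, uniformly over $N'\le N''\le HL$,

$$V_u(\mathbf w_{N''})\le V_u(\mathbf w_{N'})+2\alpha\eta\sum_{N'<N\le N''}\sum_l\langle g(\theta_{l,N}),\theta_{l,N}-u\rangle+o_P(1).\tag{13}$$

**Step 3: induction over stages.** We construct random indices $N_m$ such that, in probability,

$$N_m/L\to t_m,\qquad h^\varepsilon_{N_m}\to h(t_m),\qquad\|\mathbf w_{N_m}\|_2^2/L\to0.\tag{14}$$

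This holds for $N_0=0$. Assume it holds for $m$. Put $Z=Z_m$, fix $u\in\mathcal S_Z$, and let $D(\theta)=\|A(\theta-u)\|_n^2$. By (2),

$$\langle g(\theta),\theta-u\rangle=\langle g^Z,\theta\rangle-D(\theta)\le O\Big(\sum_{j\notin Z}\theta_j\Big)-D(\theta).$$

Also $\|g(\theta)-g^Z\|_\infty\le R\sqrt{D(\theta)}$.

Let $N_{m+1}$ be the first index $N\ge N_m$ at which $\min_{j\notin Z}h^\varepsilon_{N,j}\le L^{-1/3}$, capped at $\lfloor HL\rfloor$. By (10), all fast iterates in loops $N_m<N\le N_{m+1}$ have $\theta_j\le\exp(-L^{2/3})$ for $j\notin Z$. Thus (13) gives, for $N_m\le N'\le N''\le N_{m+1}$,

$$V_u(\mathbf w_{N''})+2\alpha\eta\sum_{N'<N\le N''}\sum_lD(\theta_{l,N})\le V_u(\mathbf w_{N'})+o_P(1).\tag{15}$$

The limiting depths vanish on $\operatorname{supp}u$, so (14) implies

$$V_u(\mathbf w_{N_m})=\|\mathbf w_{N_m}\|_2^2+2L\langle u,h^\varepsilon_{N_m}\rangle+O(1)=o_P(L).$$

Consequently $\eta\sum D=o_P(L)$ over the stage. By Cauchy–Schwarz, $\eta\sum\|g-g^Z\|_\infty=o_P(L)$ as well. Combining (11), (12) and the Lipschitz property of $\varphi$, we obtain, uniformly for $N_m\le N\le N_{m+1}$,

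$$h_N^\varepsilon=h(t_m)-\int_{t_m}^{N/L}\varphi(\tau(t)g^Z)\,dt+o_P(1).\tag{16}$$

Suppose $m<M$. The deterministic path in (16) is positive outside $Z$ before $t_{m+1}$, and one such coordinate crosses zero at a nonzero rate at $t_{m+1}$. The actual depths outside $Z$ stay nonnegative through $N_{m+1}$, by (10). Hence $N_{m+1}/L\to t_{m+1}$, and (16) gives convergence of the depths at that index. Finally, (15) and (6) give $\|\mathbf w_{N_{m+1}}\|_2^2=o_P(L)$. This proves (14) for $m+1$.

If $m=M$, the path is constant, so $N_{M+1}=\lfloor HL\rfloor$ with probability tending to one. Part (a) follows from (16).

**Step 4: convergence of the predictor.** Suppose $\mathcal S_Z=\{u\}$, and take $\delta$ small. Among the first $\delta L/2$ loops of the stage, some loop $N$ has $\eta\sum_lD(\theta_{l,N})=o_P(1)$. One of its fast iterates then has $D(\theta_{l,N})=o_P(1)$, and its coordinates outside $Z$ tend to zero. Apply Hoffman's bound to

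$$\{\theta\ge0:\ \theta_{Z^c}=0,\ A\theta=Au\}=\{u\}.$$

This gives $\theta_{l,N}=u+o_P(1)$.

In that loop, (12) gives $\log(\mathbf v_{l,N}/\mathbf w_{N-1})=\eta(l-1)g^Z+o_P(1)$. The leading term is bounded and vanishes on $\operatorname{supp}u$. Thus $\mathbf w_{N-1}\odot\mathbf w_{N-1}=u+o_P(1)$, and $V_u(\mathbf w_{N-1})=o_P(1)$.

By (15), the potential stays $o_P(1)$ for the rest of the stage. In the last stage $u$ is an interpolator, so (9) and convexity show that $V_u(\mathbf w_N)$ never increases. This proves part (b). □

### A.3 Proof of Corollary 3.4

*Proof.* (a) Here $\varphi(x)=x$, so $h(t_M)=\mathbf 1-A^\top\lambda$ for some $\lambda\in\mathbb R^n$. Every nonnegative interpolator $u$ satisfies

$$\|u\|_1=\langle\lambda,\mathbf y\rangle+\langle h(t_M),u\rangle\ge\langle\lambda,\mathbf y\rangle.$$

Equality holds when $u$ is supported on $Z_M$.

(b) For $x>0$ with $\alpha e^x\le1$, we have $\varphi(x)\ge\alpha(e^x-1)\log2$. Therefore

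$$\frac{\varphi(\gamma x)}{\varphi(x)}\le\frac{e^{\gamma x}-1}{(e^x-1)\log2}\le\frac{e^{-(1-\gamma)x}}{\log2}.$$

Assume that the first $m-1$ selections agree with OMP. By regularity, the nonnegative fit equals the least-squares fit, so the selected atoms stay at depth zero. The next OMP atom has depth at most $2$. The stage therefore lasts at most $2/\varphi(\tau G_m)$.

During this stage, every other atom loses depth at most

$$\frac{2\varphi(\gamma\tau G_m)}{\varphi(\tau G_m)}\le\frac{2}{3s\log2}<\frac1s.$$

These losses add up to less than the initial depth $1$. The OMP atom therefore enters alone, which completes the induction.

(c) For $c>0$ and $b\in[1/2,2/3)$, take

$$X=c\sqrt2\begin{pmatrix}1&0&b\\0&1&b\end{pmatrix},\qquad\mathbf y=c\sqrt2\begin{pmatrix}2\\1\end{pmatrix}.$$

The interpolators do not depend on $c$. The initial correlations are $c^2(2,1,3b)$, so atom $1$ enters first. The correlations then become $c^2(0,1,b)$. With $x=\tau c^2$, the remaining times for atoms $2$ and $3$ are

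$$T_2=\frac{1-\varphi(x)/\varphi(2x)}{\varphi(x)},\qquad T_3=\frac{1-\varphi(3bx)/\varphi(2x)}{\varphi(bx)}.$$

Strict convexity gives $2\varphi(3x/2)<\varphi(x)+\varphi(2x)$ and $2\varphi(x/2)<\varphi(x)$. Hence $T_2<T_3$ at $b=1/2$. For $c=1$, this persists for some $b>1/2$, and the output is $(2,1,0)$.

Keep this $b$ and let $c\to0$. Then $\alpha xT_2\to1/2$ and $\alpha xT_3\to(1-3b/2)/b<1/2$. For small $c$, the output is $(1,0,1/b)$. □

### A.4 Proof of Theorem 4.1

*Proof of (a).* We show that the positive atoms $1,\dots,s$ enter in order.

**Correlations.** The population residual after fitting the first $m-1$ features consists of the terms of $y$ with index at least $m$. Its covariance with $\zeta_i$ is $\mathbf 1\{i\ge m\}$. Its covariance with $x_j$ is therefore

$$G_{jm}=\begin{cases}1,&j=m,\\-1/3,&m<j\le\min(m+4,s),\\0,&\text{otherwise.}\end{cases}$$

Let $\hat r_m$ and $\hat G_{jm}$ be the corresponding empirical residual and correlations. Note that $\hat G_{jm}=0$ for $j<m$.

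With probability $1-o(1)$, the empirical second-moment matrix of $(z_1,\dots,z_s)$ is within $\delta_0=C\sqrt{s/n}$ of the identity in operator norm. In the coordinates $z_i$, each feature has norm at most $2$, and each population residual has norm at most $\sqrt{2s}$. The empirical projection changes the coefficient vector of a residual by at most $2\delta_0\sqrt{2s}$. Thus $|\hat G_{jm}-G_{jm}|\le Cs/\sqrt n$ for $j\le s$.

For $j>s$, conditionally on the first $s$ features, $\hat G_{jm}$ is centered Gaussian with variance at most $4s/n$. A union bound gives the same estimate. Hence, for $n\ge C\log^4d$,

$$\max_{j,m}|\hat G_{jm}-G_{jm}|\le\delta:=10^{-3}/s.\tag{17}$$

**Positive coefficients.** Let $b_1,\dots,b_m$ be the empirical least-squares coefficients on the first $m$ features, and put $b_j=0$ for $j>m$. Taking the inner product of this fit with $\hat r_l$, for $l\le m$, gives

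$$\sum_{j=l}^mb_j\hat G_{jl}=\|\hat r_l\|_n^2-\|\hat r_{m+1}\|_n^2>0.\tag{18}$$

The inequality is strict because $\hat G_{ll}\ne0$. Put $W_l=b_{l+1}+\dots+b_{l+4}$. We prove by downward induction that $b_l>0.3W_l\ge0$.

Suppose this holds for all indices above $l$. Then $b_i\ge0.3b_j$ whenever $l<i\le j\le m$. This is immediate for $j-i\le4$, and it propagates to smaller $i$ because $4\cdot0.3>1$. In particular, $b_j\le W_l/0.3$ for every $j>l$. By (17) and (18),

$$\hat G_{ll}b_l>\big(\tfrac13-\delta-s\delta/0.3\big)W_l .$$

Since $|\hat G_{ll}-1|\le\delta$, the claim follows. Thus the nonnegative and ordinary least-squares fits on $\{1,\dots,m\}$ agree.

**Order of entry.** For $\alpha=0.1$,

$$\varphi(3)>1.067,\qquad\varphi(1)<0.159,\qquad\varphi(-1)>-0.066 .$$

By (17), sampling changes each rate in (3) by at most $3\delta$. Over $s$ stages these changes sum to at most $0.003$.

Assume that atoms $1,\dots,m-1$ have entered in order, each in a stage of length at most $1.3$. Atom $m$ has had population correlation $-1/3$ in at most four stages, and zero in the others. Its depth is at most

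$$1+1.3\,(4\cdot0.066+0.003)<1.35 .$$

This depth now decreases at rate at least $1.06$, so the current stage also lasts at most $1.3$.

Up to and including this stage, every other inactive atom has had population correlation $1/3$ in at most four stages, and nonpositive correlation in the others. It has lost depth at most

$$1.3\,(4\cdot0.159+0.003)<1 .$$

Therefore atom $m$ enters alone. The pursuit ends by time $1.3s$ with $Z_M=\{1,\dots,s\}$. These atoms are linearly independent, so the output is $\beta^*$. Theorem 3.2(b) completes the proof. □

*Proof of (b).* **Predictors with small coefficients fail.** Let $q$ be the positive solution of $q^{-1}+q^{-2}+q^{-3}+q^{-4}=3$. Then $q>1.1$ and $1-\frac43q^{-1}+\frac13q^{-5}=0$. Define

$$\nu=\sum_{i<s}q^{i-s}z_i+\sqrt s\,z_s .$$

We have $\mathbb E[\zeta_i\nu]=q^{i-s}$ for $1\le i\le s$. Hence $\mathbb E[x_j\nu]=0$ for $j\ge6$, and $|\mathbb E[x_j\nu]|\le2q^{-s}$ for $j\le5$. Also $\mathbb E[y\nu]\ge s$ and $\mathbb E\nu^2\le s+5$. For large $d$, we have $q^s\ge10d$. By Cauchy–Schwarz,

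$$\|\beta\|_\infty\le d\quad\Longrightarrow\quad\mathcal R(\beta)\ge\frac{(s-1)^2}{s+5}\ge\frac{\mathcal R(0)}3.\tag{19}$$

**Properties of the sample.** Let $X'$ consist of the last $d-s$ columns of $X$. Since $n\le d/10$, the Gaussian singular-value bound shows that, with probability $1-o(1)$,

$$\|X'^\top\lambda\|_2\ge\tfrac12\sqrt d\,\|\lambda\|_2,\qquad\|X\beta\|_2^2\le4d\,\mathbb E\langle x,\beta\rangle^2\qquad\text{for all }\lambda,\beta.\tag{20}$$

With probability $1-o(1)$, we also have $\|\mathbf y\|_2\le d/2$, $|y_1|\ge d^{-1/2}$ and $R\le\sqrt d$. The minimum $\ell_2$-norm interpolator using $X'$ has $\ell_1$ norm at most $2\|\mathbf y\|_2$. Since also $\Theta\ge|y_1|/R$, we obtain $1/d\le\Theta\le d$.

Comparison with a minimum $\ell_1$-norm interpolator shows that each $\ell_p$ estimator in the statement has $\|\beta\|_\infty\le\|\beta\|_p\le\Theta\le d$. These estimators fail by (19).

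**SGD and SAM.** Let $u^\circ\ge0$ be an interpolator with $\|u^\circ\|_1=\Theta$. Since $\varepsilon\le1/d$,

$$V_{u^\circ}(\mathbf w_0)\le2d\varepsilon^2+\Theta(\log\Theta+2L)\le5L\Theta .$$

Condition (5) allows us to apply Lemma A.2 at every step. It gives $\sum\eta\|r\|_I^2\le5L\Theta$ and, by (6), $\|\theta\|_1\le12Ld$. Summing the logarithmic increments and using (7), every iterate $\mathbf v$ satisfies, for some $\lambda$,

$$\log(\mathbf v/\varepsilon)=A^\top\lambda+E,\qquad\|E\|_\infty\le C\frac{\kappa_0}{\Theta}\cdot5L\Theta\le\frac L{10},$$

provided $\kappa_0$ is small enough.

The left side is at most $L+\frac12\log(12Ld)\le3L$ in every coordinate. By the sign symmetry of $A$, we get $\|A^\top\lambda\|_\infty\le4L$. Then (20) gives $\|\lambda\|_2\le8L$.

Atoms with $\theta_j\ge\varepsilon$ have $(A^\top\lambda)_j\ge0.4L$. The remaining atoms have total mass at most $2d\varepsilon\le2$. Therefore, with $\beta=\beta(\mathbf v)$,

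$$0.4L(\|\theta\|_1-2)-8L\le\langle\lambda,A\theta\rangle\le8L\|X\beta\|_2 .$$

It follows that $\|\beta\|_\infty\le\|\theta\|_1\le20\|X\beta\|_2+22$.

If $\mathcal R(\beta)>\mathcal R(0)$, there is nothing to prove. Otherwise $\mathbb E\langle x,\beta\rangle^2\le8s$, and (20) gives $\|\beta\|_\infty\le C\sqrt{sd}\le d$ for large $d$. Now apply (19). □

### A.5 Proof of Theorem 4.3

*Proof of (a).* Let $\Omega=\operatorname{supp}\beta^*$, let $X_j$ denote column $j$, and let $P$ be the projection onto the column span of $X_\Omega$. By the Gaussian singular-value bound and a union bound for $\chi^2_s$ variables, the following hold with probability $1-O(1/d)$:

$$\big\|\tfrac1nX_\Omega^\top X_\Omega-I\big\|_{\rm op}\le\frac1{2\sqrt{s_{\rm eff}}},\qquad\max_{j\notin\Omega}\|PX_j\|_n\le\frac1{12\sqrt{s_{\rm eff}}}.\tag{21}$$

Call the $2s$ atoms belonging to $\Omega$ *relevant*. Consider a stage in which only relevant atoms are at depth zero. Let $T$ be the set of features with nonzero coefficient, and put $U=\Omega\setminus T$. By (2), the fit is the least-squares fit on $T$. Thus

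$$g_U=Q\beta_U^*,\qquad\|r\|_n^2=\langle\beta^*_U,Q\beta^*_U\rangle,$$

where $Q$ is a Schur complement of $X_\Omega^\top X_\Omega/n$. Its eigenvalues lie in the interval given by (21). Put $G=\max_{j\in\Omega}|g_j|$. The definition of $s_{\rm eff}$ yields

$$G\ge\tfrac12\|\beta^*_U\|_\infty,\qquad\|r\|_n\le3\sqrt{s_{\rm eff}}\,G.\tag{22}$$

If $U$ is empty, then $r=0$.

Let $b_i=b2^{-i}$ and $\Lambda=\log(1/\alpha)$, so that $\tau=\Lambda/b_i$ on interval $i$. We claim that, by the end of interval $i$, no irrelevant atom has entered and $\|r\|_n\le3\sqrt{s_{\rm eff}}\,b_i$. This holds for $i=0$ by (21).

Assume the claim through interval $i-1$. The residual norm does not increase. Until an irrelevant atom enters, $r=Pr$, so (21) bounds every irrelevant correlation on interval $i$ by $b_{i-1}/4=b_i/2$. Each irrelevant depth then decreases at rate at most $\varphi(\Lambda/2)\le\sqrt\alpha$. The same bound held on the earlier intervals. The total loss of depth is at most $5sJ\sqrt\alpha=5/6$, so no irrelevant atom enters.

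Suppose that $G\ge b_i$ throughout interval $i$. The function $\varphi(x)+\varphi(-x)$ is nonnegative and increasing for $x\ge0$. The sum of the relevant depths would therefore decrease at rate at least

$$\varphi(\Lambda)+\varphi(-\Lambda)\ge\log\big((2-\alpha)(1-\alpha)\big)\ge\tfrac12 .$$

Over time $5s$, this exceeds the available total depth $2s$. Hence $G<b_i$ at some time in the interval. By (22) and monotonicity of the residual norm, the claim follows.

On interval $J$, the inequality $G<b_J$ and (22) force $U=\emptyset$. The pursuit thus ends by time $5sJ$ with predictor $\beta^*$. Its active atoms are linearly independent by (21) and Lemma A.1. Apply Theorem 3.2(b). □

*Proof of (b).* By Corollary 3.4(a), it suffices to show that $\beta^*$ is not a minimum $\ell_1$-norm interpolator. If it were, there would be $\lambda$ with

$$X_\Omega^\top\lambda=\operatorname{sign}(\beta_\Omega^*),\qquad\|X^\top\lambda\|_\infty\le1 .$$

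With probability $1-o(1)$, we have $\|X_\Omega\|_{\rm op}\le0.3\sqrt{s\log d}$. This forces $\|\lambda\|_2\ge1/(0.3\sqrt{\log d})$.

For a fixed unit vector $e$ and large $d$, independence and the Gaussian tail lower bound give

$$\Pr\big(\|X^\top e\|_\infty\le\tfrac12\sqrt{\log d}\big)\le(1-d^{-1/6})^d\le\exp(-d^{5/6}).$$

The unit sphere has a $1/d$-net of size at most $(3d)^n=\exp(O(\sqrt d\log^2d))$. With probability $1-o(1)$, all columns of $X$ have norm at most $\sqrt d$. A union bound over the net therefore gives, with probability $1-o(1)$,

$$\|X^\top\lambda\|_\infty\ge\tfrac13\sqrt{\log d}\,\|\lambda\|_2\quad\text{for all }\lambda .$$

For the vector $\lambda$ above, the right side is at least $10/9$, a contradiction. □
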